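# Tight Bounds on How Long Social Distancing Can Keep Two SIS Viruses Coexisting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bi-virus SIS model with game-theoretic social distancing of Catalano, Paarporn and Gracy, coexistence equilibria require equal reproduction numbers. We study how long coexistence lasts among $N$ individuals when infections and recoveries are random and a planner may rescale the perceived risk. We assume that the spreading rates have ratio $\rho=\beta_1/\beta_2>1$, that both viruses start at positive prevalence, and that infected individuals always distance. We also assume that the viruses are supercritical when no susceptible individual distances and subcritical when all do. With equal reproduction numbers, the mean coexistence time is of order $N$ if the perceived risk factors stay bounded, and of order $N\log N$ under the best unrestricted policy. If the reproduction number of virus 1 is larger by $N^{-a}$, with $0<a<1$, the best policy achieves order $N^{\rho}/\log N$. Thus unequal reproduction numbers can sustain coexistence far longer than equal ones. The upper bounds $N\log N$ and $N^\rho/\log N$ hold for every behavior of the susceptible population. They are attained through the replicator equation, by feedback that observes both viruses and uses risk factors growing with $N$.

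## I. Introduction

When two strains of a pathogen compete for the same hosts, one usually displaces the other. Social distancing acts on both strains at once, and it is natural to ask how long such an indiscriminate response can postpone the displacement.

Catalano, Paarporn and Gracy [1] coupled a competitive bi-virus SIS model to replicator equations for distancing. They showed that coexistence equilibria exist only if the reproduction numbers $R_1,R_2$ agree. These equilibria form up to three line segments, and [1] gives local stability conditions for two of them. The sequel [2] treats the third segment and proves almost global results for most of the isolated equilibria. Both papers are deterministic, and [1] proposes the perceived risk as a control input.

A separate literature treats finite populations without behavior. For equal reproduction numbers, diffusion and perturbation approximations give a coexistence time of order $N$ [3], [4], [5]. For a fixed gap, Lopes and Luczak [6] prove that the time is of order $\log N$ and find its limit law. They also treat some gaps that vanish with $N$. The idea that demographic noise can outweigh a small advantage, depending on population size, goes back to Gillespie [7] and is developed in [8], [9]. Our construction builds on that idea. Superlinear coexistence times are known when the environment changes which species is fitter [10], and noise-induced metastability occurs in a different two-population model [11]. In our setting no behavior changes which virus is fitter. We are not aware of earlier bounds on the coexistence time under feedback that acts equally on both viruses.

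We determine how far such feedback can go. Let $\rho=\beta_1/\beta_2>1$. Under Assumptions 1–3 below, the mean coexistence time has the following orders.

| | Bounded risk factors, as in [1] | Best policy |
|---|---|---|
| $R_1=R_2$ | $\Theta(N)$ | $\Theta(N\log N)$ |
| $R_1-R_2\asymp N^{-a}$, $0<a<1$ | $O(N)$ | $\Theta(N^\rho/\log N)$ |

The first row limits any improvement of the stability results of [1], [2]: distancing can extend the life of their coexistence states by a logarithmic factor and no more. The second row shows that the criterion $R_1=R_2$ does not identify where controlled coexistence lasts longest. We also show that no gap allowed by Assumption 1 does better than $N^\rho/\log N$.

### Paper Outline

Section II defines the model, and Section III collects three drift estimates. Sections IV and V prove the upper and lower bounds. Section VI gives an example, and Section VII concludes.

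### Notations

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters. They do not depend on $N$, the gap $\varepsilon$, the state or the policy. We write $u\asymp v$ if $cv\le u\le Cv$, and $u_+=\max(u,0)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. All statements are for sufficiently large $N$.

## II. Model

### A. Infections and behavior

Among $N$ well-mixed individuals, $Y_i(t)$ carry virus $i\in\{1,2\}$. Put $y_i=Y_i/N$ and $\bar y=y_1+y_2$. Infected individuals always distance, as they do at every stable equilibrium of [1]. A susceptible individual distances with probability $z(t)$. Distancing multiplies contacts by $q$, so the transitions are

$$
\begin{aligned}
&Y_i\to Y_i+1 \ \text{ at rate } \beta_i xY_i,\qquad Y_i\to Y_i-1\ \text{ at rate }\delta_iY_i,\\
&x:=q\,(1-(1-q)z)\,(1-\bar y).
\end{aligned}\tag{1}
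$$

Behavior follows the replicator equation of [1], with both perceived risk factors $r_i$ multiplied by $\alpha(t)\ge0$:

$$
\dot z=z(1-z)\big(2\alpha\,(r_1y_1+r_2y_2)-c_{\mathcal D}\big).\tag{2}
$$

A *policy* is a bounded predictable process $\alpha$, whose bound may depend on $N$. For $\alpha\equiv1$, the mean-field equations of (1)–(2) are those of [1] on the invariant set where all infected individuals distance.

**Assumption 1.** The parameters $\beta_1>\beta_2>0$, $q\in(0,1)$ and $\delta_2,r_1,r_2,c_{\mathcal D}>0$ are fixed. With $\rho:=\beta_1/\beta_2$, we have $\delta_1=\rho\delta_2-\varepsilon$, where the *gap* $\varepsilon$ may depend on $N$ and $|\varepsilon|\le\rho\delta_2/2$.

With $R_i=\beta_i/\delta_i$, the gap equals $\beta_1(1/R_2-1/R_1)$. It therefore has the sign and order of $R_1-R_2$. No ordering of $r_1,r_2$ is needed.

**Assumption 2.** $q^2R_2<1<qR_2$.

This says that the behavior of susceptible individuals decides whether a small outbreak grows. For $\varepsilon=0$, the line $\mathcal L_0$ of [1] then exists and $\mathcal L_1$ does not.

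**Assumption 3.** For a fixed $b\in(0,1/2)$, we have $y_1(0),y_2(0)\ge b$ and $z(0)\in[b,1-b]$.

Under these assumptions we can fix $\zeta\in(0,b)$ and $c_0,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and $i=1,2$,

$$
\begin{aligned}
\beta_ix-\delta_i&\le-2c_0 &&\text{if } z\ge1-\zeta,\\
\beta_ix-\delta_i&\ge 2c_0 &&\text{if } z\le\zeta \text{ and } \bar y\le\zeta.
\end{aligned}\tag{3}
$$

### B. Coexistence time

The *coexistence time* is $\tau:=\inf\{t:Y_1(t)Y_2(t)=0\}$. We measure the balance between the viruses by

$$
W:=\log (Y_1\vee1)-\rho\log(Y_2\vee1),\qquad M:=e^W .
$$

Before $\tau$ we have $M=Y_1/Y_2^\rho$, and always $W\in[-\rho\log N,\log N]$.

In the mean-field equations, $\log(y_1/y_2^\rho)$ has derivative $\varepsilon$ whatever $z$ does. Without distancing this identity is classical; see, e.g., [6]. Any effect of a policy on $W$ must therefore come from the randomness in (1).

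## III. Analysis: Drift estimates

For a function $F(Y,z)$ that is $C^1$ in $z$, let

$$
\mathcal GF=\dot z\,\partial_zF+\sum_{\text{jumps}}(\text{rate})\cdot(\text{change in }F).
$$

We use Dynkin's formula, which says that $F(Y(t),z(t))-\int_0^t\mathcal GF$ is a martingale. It is applied at bounded stopping times, followed by a passage to the limit.

**Lemma 1.** *Let Assumption 1 hold and $f\in C^2$. If $Y_1,Y_2\ge2$, then*

$$
\mathcal Gf(W)=\varepsilon f'(W)+\frac{\omega_1}{Y_1}(f''-f')(W_1)+\frac{\omega_2}{Y_2}(\rho f''+f')(W_2)\tag{4}
$$

*for some $\omega_i\in[c,C]$ and $|W_i-W|\le2\rho/Y_i\le\rho$. If $Y_1,Y_2\ge1$, then*

$$
|\mathcal Gf(W)|\le C\max_{|w-W|\le\rho}(|f'(w)|+|f''(w)|).
$$

*The constants do not depend on $f$.*

*Proof:* The function $f(\log u-\rho\log v)$ has second derivative $(f''-f')/u^2$ in $u$ and $\rho(\rho f''+f')/v^2$ in $v$. Expand each of the four jumps by Taylor's theorem with Lagrange remainder. The first-order terms sum to

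$$
[(\beta_1x-\delta_1)-\rho(\beta_2x-\delta_2)]f'(W)=\varepsilon f'(W).
$$

The two remainders for virus $i$ are evaluated in $[Y_i-1,Y_i+1]$. Their weights are nonnegative, with sum of order $1/Y_i$. The intermediate value theorem merges them into one term, which gives (4).

For the last claim, the same expansion bounds the contribution of a virus with $Y_i\ge2$. A virus with $Y_i=1$ jumps at a bounded rate and moves $W$ by at most $\rho$. $\square$

**Remark 1 (Mechanism).** For $f(w)=w$, (4) reads $\mathcal GW=\varepsilon-\omega_1/Y_1+\omega_2/Y_2$, so noise works against the rarer virus. Distancing moves the state down the curve $Y_1=MY_2^\rho$, along which $Y_1$ falls faster than $Y_2$. Over a range of $W$, the level of prevalence therefore sets the sign of the drift.

**Lemma 2.** *Let Assumption 1 hold, and let $\tau'\le\tau$ be a stopping time. Suppose that $|f|,|f'|,|f''|\le S$ on $I_N:=[-\rho\log N-\rho,\ \log N+\rho]$. Suppose also that $\mathcal Gf(W)\le-\varphi(Y)\le0$ before $\tau'$ whenever $Y_1,Y_2\ge2$. Then, for $d>0$, the expected time spent in $\{\varphi\ge d\}$ before $\tau'$ is at most $C(1+S/d)$.*

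*Proof:* While $Y_1\wedge Y_2=1$, extinction of a virus occurs at rate at least $\delta_1\wedge\delta_2$. The expected time spent in such states before $\tau$ is therefore at most $C$. In those states $\mathcal Gf(W)\le CS$ by Lemma 1. Dynkin's formula gives

$$
\mathbb E\int_0^{\tau'}\varphi\,\mathbf 1\{Y_1,Y_2\ge2\}\,dt\le CS,
$$

and the claim follows. $\square$

The next lemma says that small noise rarely overcomes a restoring drift.

**Lemma 3.** *Let $m\ge3$ and $d,\sigma>0$, and let $V(Y,z)$ be $C^1$ in $z$. Suppose that at a given state:*

- *every jump of $V$ has size at most $\sigma$;*
- *$\sum_{\rm jumps}(\text{rate})(\text{change in }V)^2\le\sigma$;*
- *either $V\le0$ or $\mathcal GV\le-d$.*

*Then $\mathcal G(V_+^m)\le C\sigma^{m-1}$ at that state, where $C$ depends only on $m$ and $d$.*

*Proof:* Write $V_+=\sigma u$. By Taylor's theorem,

$$
\begin{aligned}
\mathcal G(V_+^m)&\le mV_+^{m-1}\mathcal GV+m^2(V_++\sigma)^{m-2}\sigma\\
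&\le\sigma^{m-1}\big[-dmu^{m-1}+m^2(1+u)^{m-2}\big].
\end{aligned}
$$

The bracket is bounded above on $u\ge0$. $\square$

## IV. Upper bounds on the coexistence time

### A. Arbitrary policies

The proof of our first main result does not use (2). It applies to every predictable behavior $z(t)\in[0,1]$.

**Theorem 1.** *Consider (1) under Assumption 1, with any policy and any initial state.*

*i) If $\varepsilon\le0$, then $\mathbb E\tau\le CN\log N$.*

*ii) For every $\varepsilon$, $\mathbb E\tau\le CN^\rho/\log N$.*

*Proof of i):* For a constant $A\ge1$, define the following functions of $w$:

$$
p=(N^{\rho-1}e^w)^{-1/\rho},\quad h=\frac{p}{(1+p/A)^2},\quad \pi=\frac p{A+p},\quad g=3\log N+\log p .
$$

Then $p(W)=y_2y_1^{-1/\rho}$, and $\log N\le g\le5\log N$ on $I_N$. Let $f'=hg$ with $f(0)=0$. Since $f''=-(h/\rho)[(1-2\pi)g+1]$, on $I_N$ we have

$$
f''-f'\le-(1-1/\rho)hg,\qquad \rho f''+f'=h(2\pi g-1).
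$$

Moving $w$ by at most $\rho$ changes $h$ and $\pi$ by a factor of at most $e$. As $\varepsilon f'\le0$, (4) gives

$$
\mathcal Gf(W)\le h\Big[-\frac{c\log N}{Y_1}+\frac{C\pi\log N}{Y_2}-\frac c{Y_2}\Big],
$$

with constants independent of $A$. Moreover,

$$
\frac{\pi}{Y_2}\le \frac{y_1^{-1/\rho}}{AN}\le\frac1{AY_1}.
$$

Fix $A$ so large that half of the first term absorbs the second. Using $y_2\le p$, $y_1\le1/p$ and $h\ge p/(1+p)^2$, we obtain

$$
\mathcal Gf(W)\le-ch\Big(\frac1{Y_1}+\frac1{Y_2}\Big)\le-\frac{ch}{N}\Big(p+\frac1p\Big)\le-\frac cN .
$$

Because $\int_{\mathbb R}h\,dw=\rho A$, Lemma 2 applies with $S=C\log N$. This proves i).

*Proof of ii):* By i), we may assume $\varepsilon\ge0$. Put

$$
\bar\varepsilon=\varepsilon+1/N,\qquad k=Y_1N^\rho/(Y_2\vee1)^\rho,
$$

so that $k=N^\rho M$ before $\tau$. For $\Lambda\ge1$, we bound separately the time spent with $\bar\varepsilon k\ge\Lambda$ and with $\bar\varepsilon k\le\Lambda$.

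*Step 1.* Let $\gamma=1/(2\rho)$, $f(w)=(1+e^w/A)^{-\gamma}$ and $\mu=e^w/(A+e^w)$. Then

$$
f'=-\gamma\mu f,\qquad f''-f'=\gamma(1+\gamma)\mu^2f,\qquad \rho f''+f'\le-\gamma\mu f/2 .
$$

The logarithmic derivatives of $\mu$ and $f$ have absolute value at most 1. Hence (4) gives, with constants independent of $A$,

$$
\mathcal Gf(W)\le\mu f\Big[-\gamma\varepsilon+\frac{C\mu}{Y_1}-\frac c{Y_2}\Big].\tag{5}
$$

Since $\mu/Y_1\le M/(AY_1)\le1/(AY_2)$, a large constant $A$ yields

$$
\mathcal Gf(W)\le-\varphi,\qquad\varphi:=c\,(M\wedge M^{-\gamma})(\varepsilon+1/Y_2).\tag{6}
$$

If $M\ge1$, then $\varphi\ge cY_1^{-\gamma}Y_2^{-1/2}\ge c/N$. If $M\le1$ and $\bar\varepsilon k\ge\Lambda$, then $\varphi\ge cM\bar\varepsilon\ge c\Lambda N^{-\rho}$. By Lemma 2, the expected time with $\bar\varepsilon k\ge\Lambda$ is at most $C(N+N^\rho/\Lambda)$.

*Step 2.* The expansion in Lemma 1 gives $\mathcal Gk\le k(\varepsilon+C/Y_2)$. This includes $Y_1=1$, since $k$ is linear in $Y_1$. It also includes $Y_2=1$, where each virus contributes $O(k)$. For a constant $B\ge1$, let

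$$
v(k)=\int_0^ku^{-1/2}e^{-B\bar\varepsilon u}\,du\le C\bar\varepsilon^{-1/2}.
$$

The function $v''$ is negative and increasing. Every jump therefore has a nonpositive Taylor remainder. A recovery from virus 1 lowers $k$ by $k/Y_1$, so its remainder is at most $v''(k)k^2/(2Y_1^2)$. Thus

$$
\mathcal Gv(k)\le k\,v'(k)\Big[\varepsilon+\frac C{Y_2}-\frac{\delta_1}{2Y_1}\Big(\frac12+B\bar\varepsilon k\Big)\Big].
$$

We have $k/Y_1\ge N/Y_2\ge1$, and hence $\bar\varepsilon k/Y_1\ge\varepsilon+1/Y_2$. For large $B$ it follows that $\mathcal Gv(k)\le-cv'(k)$ before $\tau$.

If $\bar\varepsilon k\le\Lambda$, then $v'(k)\ge(\bar\varepsilon/\Lambda)^{1/2}e^{-B\Lambda}$. By Dynkin's formula, the expected time spent in such states is at most $C\bar\varepsilon^{-1}\Lambda^{1/2}e^{B\Lambda}$.

Since $\bar\varepsilon^{-1}\le N$, the two steps give

$$
\mathbb E\tau\le C\big(N^\rho/\Lambda+N\Lambda^{1/2}e^{B\Lambda}\big).\tag{7}
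$$

Taking $\Lambda=(\rho-1)\log N/(2B)$ proves ii). $\square$

**Remark 2 (Fixed gaps).** If $\varepsilon\ne0$ is fixed, every policy has $\mathbb E\tau=O(\log N)$, with a constant depending on $\varepsilon$. Indeed, $\mathcal GW$ is bounded, and it lies within $|\varepsilon|/2$ of $\varepsilon$ once $Y_1\wedge Y_2$ exceeds some $n_0(\varepsilon)$. The expected time with $Y_1\wedge Y_2\le n_0$ is bounded, because from such states a virus dies within unit time with probability bounded below. Dynkin's formula for $W$, whose range has length $O(\log N)$, gives the claim.

### B. Bounded perceived risk

We next treat policies that are bounded uniformly in $N$. These include $\alpha\equiv1$, the behavior studied in [1].

**Proposition 1.** *Consider (1)–(2) under Assumptions 1–3, with $0\le\varepsilon\le\varepsilon_0$. Suppose that $\alpha\le\bar\alpha$ for a fixed $\bar\alpha>0$. Then $\mathbb E\tau\le CN$. If $\varepsilon=0$, then also $\mathbb E\tau\ge cN$.*

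*Proof:* We first show that $\bar y$ is very unlikely to become small. Let $\bar r=2\bar\alpha(r_1\vee r_2)$ and

$$
V_1=\log\frac z{1-z}+K_1\bar y-K_2,\qquad V_2=-\log\bar y-K_3\log(1-z)-K_4,
$$

where $K_1=\bar r/(2c_0)$ and $K_2=K_1+\log\frac{1-\zeta}\zeta$. The positive constants $K_3$ and $K_4$ will be chosen in that order. Let $\tau'$ be the first time that $V_1\vee V_2\ge1$. Before $\tau'$ we have $1-z\ge c$ and $\bar y\ge\eta_0:=e^{-K_4-1}$.

Initially $V_1\le0$. If $V_1>0$, then $z\ge1-\zeta$, and (3) gives

$$
\mathcal GV_1\le\bar r\bar y-c_{\mathcal D}-2c_0K_1\bar y=-c_{\mathcal D}.
$$

Given $K_3$, take $K_4$ so large that $V_2\le0$ initially, and that $V_2>0$ forces $\bar y\le\zeta\wedge c_{\mathcal D}/(2\bar r)$ before $\tau'$. At such a state,

$$
\mathcal GV_2\le-\min_i(\beta_ix-\delta_i)+C/N-K_3zc_{\mathcal D}/2 .
$$

For $z\le\zeta$, this is at most $-c_0$ by (3). For $z\ge\zeta$, it is at most $-c_0$ if $K_3$ is large.

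Lemma 3 thus applies to $V_1$ and $V_2$ with $\sigma=C/N$. Taking $m\ge2\rho+2$ and using Theorem 1, we get

$$
\mathbb P(\tau'<\tau)\le CN^{1-m}\,\mathbb E\tau\le CN^{-\rho-1}.
$$

Applying Theorem 1 again from time $\tau'$ gives $\mathbb E\tau\le\mathbb E(\tau\wedge\tau')+1$.

Now repeat Step 1 with $e^w$ replaced by $N^{\rho-1}e^w$, so that $M$ becomes $M'=y_1/y_2^\rho=k/N$. Inequality (5) is unchanged. Before $\tau\wedge\tau'$, and for $A^{-1/\rho}\le\eta_0/2$,

$$
\mu\frac{Y_2}{Y_1}\le\frac{y_2}{y_1}\wedge\frac{y_2^{1-\rho}}A\le\frac2{\eta_0}A^{-1/\rho}.
$$

The last inequality follows by treating $y_2\le A^{-1/\rho}$ and $y_2>A^{-1/\rho}$ separately. So (6) holds with $M'$ in place of $M$ when $A$ is large.

Then $\varphi\ge c/N$ whenever $M'\ge1$ or $\bar\varepsilon k\ge1$. Lemma 2, together with Step 2 for $\Lambda=1$, gives $\mathbb E(\tau\wedge\tau')\le CN$.

Finally, let $\varepsilon=0$, and stop at $\tau'$ or when $|W-W(0)|\ge1$. Until then $\bar y\ge\eta_0$ and $M'\asymp1$, so $y_1,y_2\ge c$. By (4), $\mathcal G(W-W(0))^2\le C/N$. Dynkin's formula gives $1-\mathbb P(\tau'<\tau)\le C\,\mathbb E\tau/N$. $\square$

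**Remark 3 (What longer coexistence requires).** In two further cases, every policy has $\mathbb E\tau\le CN$ for $\varepsilon\ge0$. The first is $\beta_1=\beta_2$: the derivation of (7) holds for $\rho=1$, and we take $\Lambda=1$. The second is $q^2R_2>1$, with initial states as in Assumption 3. Both viruses then grow at low prevalence for every $z$, so the preceding proof applies with $V_1$ omitted and $K_3=0$.

## V. Lower bounds on the coexistence time

Our second main result shows that both bounds of Theorem 1 are attained.

**Theorem 2.** *Consider (1)–(2) under Assumptions 1–3, in one of two cases:*

*i) $\varepsilon=0$, with $T:=N\log N$;*

*ii) $N^{a-1}\le\varepsilon\le N^{-a}$ for a fixed $a\in(0,1/2]$, with $T:=N^\rho/\log N$.*

*There is a state feedback $\alpha(Y_1,Y_2,z)\in(0,CN]$ under which $\mathbb P(\tau\ge cT)\ge c$. Consequently,*

$$
\sup_\alpha\mathbb E\tau\asymp T.
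$$

*In case ii), the same feedback gives $\limsup_{N\to\infty}\mathbb P(\tau\le tT)\le Ct$ for every $t>0$.*

The feedback keeps $Y_1$ high when $W$ is below a threshold $w_*$, and low when $W$ is above $w_*+1$. We show that the state takes a long time to leave a tube around this target.

### A. The feedback

In case i), set $a=1/2$. Fix $\kappa>0$ so small that

$$
2\kappa\rho<a,\qquad(1-\kappa)(\rho-\kappa)>1,\qquad(\rho-\kappa)(\rho-1+a)>\rho(\rho-1).\tag{8}
$$

Three more constants will be chosen, in this order: a small $\eta\in(0,b)$, a large $A$, and a negative $w_+$ of large absolute value. After that, $N$ is taken large. Define:

| | $H$ | $w_-$ | $w_*$ |
|---|---|---|---|
| case i) | $\eta N$ | $W(0)-1$ | $-(1-\kappa)(\rho-1)\log N$ |
| case ii) | $A\varepsilon^{-1}\log N$ | $\log H-\rho\log(\eta N)$ | $w_-+1$ |

Assumption 3 gives $W(0)=-(\rho-1)\log N+O(1)$. In case i), therefore, $w_*-w_-\asymp\log N$. In case ii), $H=o(N)$ and $W(0)-w_*\to\infty$.

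Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The target for $\log Y_1$ and the tracking error are

$$
\ell(w)=(1-\chi(w-w_*))\log H-\chi(w-w_*)\,\kappa w,\qquad\xi=\log Y_1-\ell(W).
$$

Since $M\ge N^{-\rho}$, (8) implies

$$
M^{-\kappa}\le e^{\ell(W)}\le H.\tag{9}
$$

Put $z^*=1-\zeta$ if $\xi>0$, and $z^*=\zeta$ otherwise. With $\nu=c_{\mathcal D}\zeta(1-\zeta)/2$, the policy before $\tau$ is

$$
\alpha=\frac1{2(r_1y_1+r_2y_2)}\Big(c_{\mathcal D}+\frac{\nu(z^*-z)}{z(1-z)}\Big).\tag{10}
$$

Equation (2) becomes $\dot z=\nu(z^*-z)$, so $z$ stays in $[\zeta,1-\zeta]$. The bracket in (10) lies in $[c_{\mathcal D}/2,\,3c_{\mathcal D}/2]$, and hence $0<\alpha\le CN$.

### B. Tracking the target

Let $K=\beta_1/\nu$ and $D=K+1$. In this section, put

$$
V_1=\xi-Kz,\qquad V_2=-\xi-K(1-z),\qquad\Phi=(V_1)_+^m+(V_2)_+^m .
$$

Here $m\ge3$ is fixed so that $\kappa(m-1)/2\ge P:=2\vee\frac\rho{\rho-1}$. The *tube* is

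$$
\mathcal T=\{w_-<W<w_+,\ V_1<1,\ V_2<1\}.
$$

Note that $|\xi|<D$ in $\mathcal T$.

**Lemma 4.** *For suitable $\eta$ and $w_+$, the following hold, with constants independent of $w_+$.*

*1) Suppose $W\le w_+$ and $\xi\ge-D$. Then $Y_1\wedge Y_2\ge e^{-D}M^{-\kappa}\ge4\rho$, the jumps of $\xi$ have size at most $CM^{\kappa/2}$, and $V_1>0$ implies $\mathcal GV_1\le-c_0$.*

*2) In $\mathcal T$, we have $\mathcal G\Phi\le CM^P$.*

*Proof:* (1) The bound on $Y_1$ follows from (9). Also $Y_2\ge M^{-1/\rho}\ge M^{-\kappa}$. Taking $w_+$ sufficiently negative ensures $e^{-D}M^{-\kappa}\ge4\rho$.

We have $|\ell'|+|\ell''|\le\kappa$ outside $[w_*,w_*+1]$. On that interval, $|\ell'|+|\ell''|\le C\log N$ and $|w|\ge c\log N$. Hence $|\ell'|+|\ell''|\le C(1+|w|)$ everywhere.

A jump of $Y_i$ thus moves $\xi$ by at most $C(1+|W|)/Y_i$, and it occurs at rate at most $CY_i$. So $\xi,V_1,V_2$ satisfy the first two conditions of Lemma 3 with $\sigma=CM^{\kappa/2}$. By (4), and since $\mathcal G\log Y_1=\beta_1x-\delta_1+O(1/Y_1)$,

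$$
|\mathcal G\xi-(\beta_1x-\delta_1)|\le CM^{\kappa/2}+C\varepsilon\log N\le c_0
$$

for $w_+$ sufficiently negative.

At fixed $Y$, write $G(z)=\beta_1x-\delta_1$. This function is $\beta_1$-Lipschitz. If $V_1>0$, then $z^*=1-\zeta\ge z$, and (3) gives

$$
\mathcal GV_1\le G(z)+c_0-\beta_1(z^*-z)\le G(z^*)+c_0\le-c_0 .
$$

(2) In $\mathcal T$, we have $Y_1\le e^DH$ and $Y_2^\rho=Y_1/M\le e^DHe^{-w_-}$. The last quantity is at most $e^{D+1}\eta N^\rho/b$ in case i), and equals $e^D(\eta N)^\rho$ in case ii). Fix $\eta$ so small that $\bar y\le\zeta$ throughout $\mathcal T$.

If $V_2>0$, then $z^*=\zeta\le z$, and (3) gives

$$
\mathcal GV_2\le-G(z)+c_0-\beta_1(z-z^*)\le-G(z^*)+c_0\le-c_0 .
$$

Lemma 3 now yields $\mathcal G\Phi\le CM^{\kappa(m-1)/2}\le CM^P$. $\square$

### C. The two ends of the tube

We construct one test function for each end, beginning with the end that favors virus 1.

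**Lemma 5.** *For $w_+$ sufficiently negative, there is a function $F_+$ on $(-\infty,w_++\rho]$ such that:*

- *$0\le F_+(w)\le Ce^w$;*
- *$F_+(w)\ge1$ for $w\ge w_+$;*
- *$\mathcal G(F_+(W)+\Phi)\le C/T$ in $\mathcal T$.*

*Proof:* Let $f(w)=e^w-e^{(1+\kappa)w}$. Take $w_+$ so negative that $f$ is positive and increasing up to $w_++\rho$. Set $F_+=f/f(w_+)$, and note that $f(w_+)\le1$. We have

$$
f'\le e^w,\qquad f''-f'=-\kappa(1+\kappa)e^{(1+\kappa)w},\qquad\rho f''+f'\le(\rho+1)e^w .
$$

By (4),

$$
\mathcal Gf(W)\le\varepsilon M+\frac{CM}{Y_2}-\frac{cM^{1+\kappa}}{Y_1}.\tag{11}
$$

Suppose first that $W\ge w_*+1$. Then $Y_1\le e^DM^{-\kappa}$. Also $1/Y_2\le M^{1/\rho}$ and $\varepsilon\le N^{-a}\le M^{a/\rho}$. Together with Lemma 4, this gives

$$
\mathcal G\big(f(W)+f(w_+)\Phi\big)\le CM^{1+a/\rho}-cM^{1+2\kappa}.
$$

These constants do not depend on $w_+$, and $2\kappa<a/\rho$. We fix $w_+$ so negative that the right side is nonpositive.

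Suppose next that $W\le w_*+1$. Since $Y_1/Y_2=MY_2^{\rho-1}$, the last two terms of (11) have a positive sum only if $1/Y_2\le CM^{(1-\kappa)/(\rho-1)}$. Writing $M_*=e^{w_*}$ and using Lemma 4, we obtain

$$
\mathcal G(F_+(W)+\Phi)\le C\big(\varepsilon M_*+M_*^{(\rho-\kappa)/(\rho-1)}\big).
$$

In case i), the right side is $CN^{-(1-\kappa)(\rho-\kappa)}$. In case ii), we have $\varepsilon M_*\le CN^{-\rho}\log N$ and $M_*\le CN^{-(\rho-1+a)}\log N$. By (8), the right side is at most $C/T$ in both cases. $\square$

**Lemma 6.** *For $A$ sufficiently large, there is a nonincreasing function $F_-\ge0$ with $F_-(w_-)=1$ and $\mathcal GF_-(W)\le C/T$ in $\mathcal T$. Moreover, $F_-(W(0)-\frac14)$ is at most $1-c$ in case i), and tends to 0 in case ii).*

*Proof:* *Case i).* Define

$$
p=e^{(w_--w)/\rho},\qquad h=pe^{-Ap},\qquad g(w)=\int_w^\infty\chi(w_*-\rho-u)\,du,
$$

and let $f(w)=\int_w^\infty hg$. Since $-1\le g'\le0$ and $f''=(1-Ap)hg/\rho-hg'$,

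$$
f''-f'\le2hg+h,\qquad\rho f''+f'\le-Aphg+\rho h .
$$

The function $f$ vanishes on $[w_*-\rho,\infty)$, so $\mathcal Gf(W)=0$ if $W\ge w_*$.

At states of $\mathcal T$ with $W\le w_*$, we have $Y_1\asymp N$ and $Y_2=(Y_1/M)^{1/\rho}\asymp Np$. Both counts exceed a positive power of $N$. For large $N$, the values of $p$ and $h$ at $W_1,W_2$ are therefore within a factor 2 of their values at $W$. The values of $g$ differ by at most 1. By (4), with constants independent of $A$,

$$
\mathcal Gf(W)\le\frac{Ch(g+1)}N-\frac{cAh(g-1)}N+\frac{Ch}{Np}.
$$

Fix $A$ so large that the coefficient of $g$ is nonpositive. As $h\le p\le1$, we get $\mathcal Gf(W)\le C/N$.

Because $w_*-w_-\asymp\log N$, both $f(w_-)$ and $f(w_-)-f(w_-+\frac34)$ are of order $\log N$. Thus $F_-=f/f(w_-)$ has the required properties.

*Case ii).* Let $\lambda=2(\rho+1)\log N$ and $F_-(w)=e^{-\lambda(w-w_-)}$.

At states of $\mathcal T$ with $W\le w_*$, we have $Y_1\ge e^{-D}H$ and $Y_2\ge e^{-(D+1)/\rho}\eta N\ge H$. Hence $\lambda|W_i-W|\le1$. By (4), with $C$ independent of $A$,

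$$
\mathcal GF_-(W)\le F_-(W)\big(-\varepsilon\lambda+C\lambda^2/H\big).
$$

Since $\lambda/H=2(\rho+1)\varepsilon/A$, this is nonpositive for large $A$.

If $W\ge w_*$, then $W_i\ge w_-+\frac12$, because $Y_i\ge4\rho$. So

$$
\mathcal GF_-(W)\le C\lambda^2N^{-\rho-1}\le C/T.
$$

Finally, $F_-(W(0)-\frac14)\to0$, because $W(0)-w_-\to\infty$. $\square$

### D. Proof of Theorem 2

We first bring the state into the tube. By (9) and $H\le bN$, we have $\xi(0)\ge0$. Let $\tau_0$ be the first time that $V_1\le0$ or $|W-W(0)|\ge\frac14$.

Before $\tau_0$, we have $\xi>0$ and $M\asymp N^{1-\rho}$. Part 1 of Lemma 4 then shows that $Y_1,Y_2\ge N^c$, that the jumps of $\xi$ are $o(1)$, and that $\mathcal GV_1\le-c_0$. As $V_1\le\log N$ initially, Dynkin's formula gives $\mathbb E\tau_0\le C\log N$.

During this period, (4) gives $\mathcal G(W-W(0))^2\le C(\varepsilon+N^{-c})$. Therefore the event

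$$
\mathcal E=\{|W(\tau_0)-W(0)|<\tfrac14\}
$$

has probability $1-o(1)$.

On $\mathcal E$, at time $\tau_0$ we have $V_1\le0$ and $\xi\ge-o(1)$. Hence $V_2\le o(1)-K\zeta\le0$. So the state lies in $\mathcal T$, with $\Phi=0$.

Now put

$$
U=\Phi+F_+(W)+F_-(W).
$$

By Lemmas 5 and 6, on $\mathcal E$ we have $U(\tau_0)\le1-c$ in case i) and $U(\tau_0)=o(1)$ in case ii). The same lemmas give $\mathcal GU\le C/T$ in $\mathcal T$.

Let $\tau_1$ be the first exit from $\mathcal T$ after $\tau_0$. Both counts are at least $4\rho$ before $\tau_1$, so $\tau_1<\tau$. The three terms of $U$ are nonnegative up to $\tau_1$, and at $\tau_1$ one of them is at least 1. Dynkin's formula gives, on $\mathcal E$,

$$
\mathbb P(\tau_1\le\tau_0+tT\mid\mathcal F_{\tau_0})\le U(\tau_0)+Ct,
$$

where $\mathcal F_{\tau_0}$ is the history up to $\tau_0$.

Thus $\mathbb P(\tau\le tT)$ is at most $1-c+Ct+o(1)$ in case i), and at most $Ct+o(1)$ in case ii). A small constant $t$ gives $\mathbb P(\tau\ge cT)\ge c$. Theorem 1 supplies the matching upper bounds. $\square$

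**Remark 4 (Epidemiological interpretation).** The following heuristic explains case ii). At high prevalence, the advantage of virus 1 raises $W$ by one unit in a time of about $1/\varepsilon$. Distancing then makes virus 1 rare, and $M$ becomes nearly a martingale. It returns to its former level, except with probability about $M_*\asymp\varepsilon^{-1}N^{-\rho}\log N$. The cycle repeats about $1/M_*$ times, for a total time of $N^\rho/\log N$. Virus 1 persists at a vanishing prevalence during these cycles, so the mean-field equations do not detect them.

## VI. Example

Take $q=1/2$, $\beta_1=0.9$, $\beta_2=0.3$, $\delta_2=0.1$ and $\delta_1=0.3-\varepsilon$, with any positive payoff parameters. Then $\rho=R_2=3$, and Assumption 2 holds. Start from a state satisfying Assumption 3.

For $\varepsilon=0$, the behavior of [1] gives a mean coexistence time of order $N$, and the best policy gives order $N\log N$. For $\varepsilon=N^{-1/2}$, the mean-field equations make $y_2$ smaller than $1/N$ within time $O(\sqrt N\log N)$, whatever the policy. In the finite population, the feedback (10) keeps both viruses present for a time of order $N^3/\log N$. These statements are asymptotic, and we have not optimized the constants or the population size at which they take effect.

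## VII. Conclusion

Under Assumptions 1–3, we determined the optimal mean coexistence time up to constant factors in two regimes. It is $N\log N$ for equal reproduction numbers, and $N^{\beta_1/\beta_2}/\log N$ when the faster-spreading virus leads by $N^{-a}$ with $0<a<1$. In both regimes, bounded perceived risk factors allow only $O(N)$.

The leading constants remain open, as do the transitions near $\varepsilon=1/N$ and toward fixed gaps. Our feedback observes both infection counts and treats $z$ as a continuous variable. It would be useful to know what can be achieved from total prevalence alone, with individual-level imitation, or on a network of populations.
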